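# On the Limits of Discretization for Efficient Solutions to Semi-Infinite Set-Optimization Problems

Claude

*Autonomous unpublished manuscript*

We ask whether the converse property can be removed from the upper convergence theorem of Anh, Day and Duy when the perturbation is a freely chosen discretization of the constraints. It cannot. We construct a linear semi-infinite problem with four variables, three criteria and a Slater point, every finite subproblem of which has an efficient solution at distance at least 1/3 from the true efficient set. We then consider affine set-valued objectives on a full-dimensional polytope, under continuous scalar constraints with a compact index set and a Slater point. For convex and for linear constraints, we determine exactly the objectives for which suitable grids always exist. Finally, for a disc-valued problem with two criteria, the failure on every $N$-point grid survives all continuous compact-valued perturbations of the objective of size $N^{-2}/16$, and this order is optimal.

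*Keywords:* Semi-infinite set optimization, discretization, efficient solution, upper convergence, converse property.

*2020 Mathematics Subject Classification:* 90C34, 90C29, 90C31, 49J53.

## 1. Introduction

Semi-infinite programs are commonly solved by keeping finitely many constraints. For a scalar objective this procedure is well understood. With continuous data on compact sets, all cluster points of the discretized solutions are optimal when the mesh tends to zero. Convergence results and rates can be found in [15, 16, 17]. For convex problems with a Slater point, one finite subproblem already has the correct optimal value [4, 13].

For vector and set objectives, a limit of efficient solutions may be only weakly efficient. Gutiérrez et al. [7] studied the convergence of solutions to set optimization problems in the image space. Karuna and Lalitha [12] obtained upper convergence of efficient solutions under strict quasiconvexity, which makes the two solution concepts coincide. Anh, Duy and Hien [2] used a converse property instead. Anh, Day and Duy [1] extended this approach to semi-infinite problems with uniform perturbations of the objective and the constraints.

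Simple examples show that some hypothesis of this kind is needed when the perturbation is arbitrary. In a numerical method, however, the user chooses the perturbation. One may therefore hope that a good choice of grids makes the hypothesis unnecessary, at least for linear data. Related work treats polyhedral approximation of the upper image of a convex vector problem [14], the obstruction to it caused by unboundedness [18], and scenario reduction for biobjective robust problems [5]. Approximating the upper image does not exclude spurious efficient solutions. We know of no earlier result that decides whether some choice of grids excludes them.

We settle this question for affine set-valued objectives on a polytope in $\mathbb R^n$. Such an objective orders the decisions by a closed convex cone $D$. Suppose that $D$ is not a linear subspace, and let $r$ be the codimension of $D\cap(-D)$. For continuous scalar constraint systems with a compact index set and a Slater point, Theorem 4.6 gives the following criteria for upper convergence to the closure of the efficient set.

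| Requirement | Holds exactly when |
|---|---|
| Every sequence of grids with vanishing mesh works, for every convex system | $r=1$ |
| Some such sequence works, for every convex system | $r\le2$ |
| Some such sequence works, for every linear system | $r\le 2$, or $D$ is a half-line, or $n=3$ and $D$ is polyhedral |

The counterexamples for the last two rows defeat all sufficiently fine grids, including adaptively chosen ones. They satisfy every assumption of [1, Theorem 4.2] other than the converse property.

Section 2 fixes the setting, and Section 3 contains the tools for choosing grids. Section 4 gives the counterexamples, the classification and the bound for perturbed objectives.

## 2. Preliminaries

Throughout, $A\subset\mathbb R^n$ is a polytope with nonempty interior, and $C\subset\mathbb R^m$ is a closed, convex, pointed cone. We write $|\cdot|$ for the Euclidean norm, $H$ for the Hausdorff distance and $C^*$ for the positive dual cone. For nonempty $U,V\subset\mathbb R^m$, put
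$$U\preceq^uV\iff U\subset V-C,\qquad U\preceq^lV\iff V\subset U+C.$$
We fix either relation and denote it by $\preceq$.

Let $F:A\rightrightarrows\mathbb R^m$ be continuous with nonempty compact values. A point $y$ *improves* $x$ if $F(y)\preceq F(x)$ and $F(x)\not\preceq F(y)$. For $P\subset A$, the set $\operatorname{Eff}(P)=\operatorname{Eff}(P,F)$ consists of the points of $P$ that no point of $P$ improves. For single-valued objectives with $C=\mathbb R^m_+$, this is Pareto efficiency. If $P$ is compact, so are the sets $\{y\in P: F(y)\preceq F(x)\}$, and Zorn's lemma gives the domination property
$$\forall x\in P\ \ \exists y\in\operatorname{Eff}(P):\quad F(y)\preceq F(x).\tag{1}$$

**Definition 2.1.** A *convex system* consists of a nonempty compact metric space $T$ and a continuous function $h:A\times T\to\mathbb R$ that is convex in $x$ and has a Slater point $\hat x\in A$, that is, $h(\hat x,t)<0$ for all $t$. The system is *linear* if each $h(\cdot,t)$ is affine.

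A *grid* is a nonempty finite set $S\subset T$, and its *mesh* is $\rho(S)=\max_{t\in T}d(t,S)$. Put
$$M(S)=\{x\in A: h(x,t)\le0\ \ \forall t\in S\},\qquad M=M(T).$$
Then $M\subset M(S)$. By uniform continuity,
$$\rho(S_k)\to0,\quad x_k\in M(S_k),\quad x_k\to x\quad\Longrightarrow\quad x\in M.\tag{2}$$

Discretization is a perturbation in the sense of [1]. Indeed, let $\pi_S(t)$ be a point of $S$ nearest to $t$. The function $h(x,\pi_S(t))$ has feasible set $M(S)$ and tends uniformly to $h$ as $\rho(S)\to0$. Moreover, every convex system satisfies the assumptions of [1, Theorem 3.4].

**Definition 2.2.** The *error* of a grid is
$$\operatorname{err}(S)=\sup\{d(x,\operatorname{Eff}(M)): x\in\operatorname{Eff}(M(S))\}.$$
A sequence of grids is *faithful* if $\rho(S_k)\to0$ and $\operatorname{err}(S_k)\to0$. A system is *discretizable* for $F$ if it has a faithful sequence.

The errors tend to zero exactly when all cluster points of discretized efficient solutions lie in $\operatorname{cl}\operatorname{Eff}(M)$. This is implied by the conclusion of [1, Theorem 4.2]. We allow the closure because the efficient set of a compact convex set need not be closed [3].

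**Definition 2.3.** The map $F$ is *affine* if its values are nonempty, compact and convex, and
$$F(\lambda x+(1-\lambda)y)=\lambda F(x)+(1-\lambda)F(y)\qquad(x,y\in A,\ 0\le\lambda\le1).$$

This class contains the linear vector objectives and the unperturbed objectives of both examples in [1]. The next lemma is an instance of the usual vectorization by support functions; see [6, 11].

**Lemma 2.4.** *If $F$ is affine, there is a unique closed convex cone $D\subset\mathbb R^n$ such that, for $x,y\in A$,*
$$F(y)\preceq F(x)\iff x-y\in D.$$

*Proof.* For $c\in C^*$, let $\varphi_c(x)$ be the maximum of $\langle c,\cdot\rangle$ on $F(x)$ in the case of $\preceq^u$, and its minimum in the case of $\preceq^l$. Each $\varphi_c$ is affine. By separation, $F(y)\preceq F(x)$ holds exactly when $\varphi_c(y)\le\varphi_c(x)$ for all $c\in C^*$. Take for $D$ the set on which the linear parts of all $\varphi_c$ are nonnegative. Uniqueness follows from $0\in\operatorname{int}(A-A)$. □

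We put
$$L=D\cap(-D),\qquad r=n-\dim L,\qquad D^\#=\{w\in D^*:\langle w,d\rangle>0\ \ \forall d\in D\setminus L\}.$$
Thus $y$ improves $x$ exactly when $x-y\in D\setminus L$. Any minimizer on $P$ of a functional in $D^\#$ is efficient. If $D$ is a subspace, then $\operatorname{Eff}(P)=P$, and every sequence of grids with vanishing mesh is faithful by (2).

**Remark 2.5.** Every closed convex cone $D$ occurs already for $C=\mathbb R^2_+$. Take a dense sequence $\{w_j\}$ in $D^*$ and nonzero smooth functions $\psi_j\ge0$ with disjoint supports in $(0,\pi/2)$, extended $2\pi$-periodically. If $\sum_j|w_j|\,\|\psi_j\|_{C^2}$ is small, then
$$\sigma_x(\theta)=1+\sum_j\psi_j(\theta)\langle w_j,x\rangle$$
satisfies $\sigma_x+\sigma_x''>0$ for $x\in A\cup(-A)$. Hence it is the support function of a planar convex body $F(x)$. The map $F$ is affine and has cone $D$ for $\preceq^u$. For $\preceq^l$, use $x\mapsto -F(-x)$.

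## 3. Choice of constraints

Fix a convex system. A grid $S$ is *exact* for a continuous function $\varphi$ if $\min_{M(S)}\varphi=\min_M\varphi$. Every larger grid is then exact too. The first lemma is classical [4, 13], and we recall its proof.

**Lemma 3.1.** *Every continuous convex function $\varphi:A\to\mathbb R$ has an exact grid.*

*Proof.* Let $\mu=\min_M\varphi$. For each $k$, the compact convex sets
$$\{x\in A:\varphi(x)\le\mu-1/k,\ h(x,t)\le0\},\qquad t\in T,$$
have empty intersection. By Helly's theorem, so do the sets with some indices $t_0^k,\dots,t_n^k$. Pass to a subsequence with $t_i^k\to t_i$.

Suppose that $x\in M(\{t_0,\dots,t_n\})$ and $\varphi(x)<\mu$. After moving $x$ slightly towards the Slater point, we have $\varphi(x)<\mu$ and $h(x,t_i)<0$ for all $i$. For large $k$, this contradicts the choice of the $t_i^k$. □

Exact grids give a substitute for the converse property, for one criterion at a time.

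**Lemma 3.2.** *Let the grids $S_k$ be exact for a continuous convex function $\varphi$, and let $x_k\in M(S_k)$ tend to $x$. If $y\in M$ and $\varphi(y)\le\varphi(x)$, then there are $y_k\in M$ with $y_k\to y$ and $\varphi(y_k)\le\varphi(x_k)$.*

*Proof.* Let $y^*$ minimize $\varphi$ on $M$. Exactness gives $\varphi(y^*)\le\varphi(x_k)$. Put $y_k=y+\lambda_k(y^*-y)$, where $\lambda_k=0$ if $\varphi(y)\le\varphi(x_k)$, and otherwise
$$\lambda_k=\frac{\varphi(y)-\varphi(x_k)}{\varphi(y)-\varphi(y^*)}\in(0,1].$$
Convexity gives $\varphi(y_k)\le\varphi(x_k)$. The numerator is at most $\varphi(x)-\varphi(x_k)$, so $\lambda_k\to0$. □

Now let $F$ be affine and the system linear, with $h(x,t)=b_t-\langle a_t,x\rangle$. Put $T^+=\{t\in T: a_t\in D^\#\}$. A point of $M$ at which an index from $T^+$ is active is efficient. The next lemma transfers this fact approximately to a grid, by refining the constraints outside $T^+$ after those in $T^+$ have been fixed.

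**Lemma 3.3.** *In this setting, let $S_0$ be a grid and $\varepsilon>0$. There is a grid $S\supset S_0$ such that $d(x,\operatorname{Eff}(M))<\varepsilon$ whenever $x\in M(S)$ and some index in $S\cap T^+$ is active at $x$.*

*Proof.* Choose $\gamma>0$ with $h(\hat x,t)\le-\gamma$ for all $t$. For $x\in A$, let $R(x)$ be the point of $[\hat x,x]\cap M$ nearest to $x$. If $\eta>0$ and $\max_th(x,t)\le\eta$, then
$$x+\frac{\eta}{\eta+\gamma}(\hat x-x)\in M.$$
By uniform continuity, we can therefore choose a grid $S_1\supset S_0$ such that $|x-R(x)|<\varepsilon$ on $M(S_1)$. Consider the compact set
$$Q=\{x\in M(S_1): d(x,\operatorname{Eff}(M))\ge\varepsilon,\ \ h(x,t)=0\text{ for some }t\in S_1\cap T^+\}.$$

We claim that each $x\in Q$ violates a constraint with index outside $T^+$. Suppose that some $x\in Q$ does not. We have $x\notin M$, since otherwise $x$ would be efficient. Hence $R(x)\ne x$, and all constraints outside $T^+$ hold strictly at $R(x)$. By continuity and the definition of $R(x)$, we also have $\max_{t\in T}h(R(x),t)=0$. Thus an index from $T^+$ is active at $R(x)$, and $R(x)$ is efficient. This contradicts $|x-R(x)|<\varepsilon$.

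By compactness, there are finitely many constraints outside $T^+$ such that each point of $Q$ violates one of them. Add their indices to $S_1$. The resulting grid $S$ satisfies $S\cap T^+=S_1\cap T^+$ and $M(S)\cap Q=\emptyset$, as required. □

**Remark 3.4.** For an affine objective, efficient sets depend only on $D$, and they commute with translations and positive dilations. We may therefore construct counterexamples on any box, in any linear coordinates, provided that $h$ is continuous on $\mathbb R^n\times T$ and convex in $x$. We then shrink and translate the box into $A$ and adjoin its defining inequalities as isolated points of $T$. Every sufficiently fine grid contains these points. The Slater point can be moved into the interior of the box, and distances change by bounded factors.

## 4. Convergence of efficient solutions to the discretized problems

We begin with the cases in which good grids exist. The first part of the next result allows nonlinear criteria.

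**Proposition 4.1.** *Consider a convex system.*

(a) *Let $f_1,f_2$ be continuous convex criteria with the Pareto order. If the grids $S_k$ are exact for both and $\rho(S_k)\to0$, then every cluster point of a sequence $x_k\in\operatorname{Eff}(M(S_k))$ belongs to $\operatorname{Eff}(M)$.*

(b) *The system is discretizable for every affine objective with $r\le2$.*

*Proof.* (a) Pass to a subsequence with $x_k\to x$. Then $x\in M$ by (2). Suppose that $y\in M$ improves $x$, say $f_1(y)\le f_1(x)$ and $f_2(y)<f_2(x)$. Apply Lemma 3.2 to $f_1$. For large $k$, the point $y_k\in M\subset M(S_k)$ improves $x_k$, a contradiction.

(b) We may assume that $D$ is not a subspace. Its image in $\mathbb R^n/L$ is then a nonzero pointed closed cone in dimension at most two. Hence there are linear functionals $f_1,f_2$, possibly equal, with
$$D=\{f_1\ge0,\ f_2\ge0\}\quad\text{or}\quad D=\{f_1=0,\ f_2\ge0\}.$$
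The first case follows from (a) and Lemma 3.1.

In the second case, take grids with vanishing mesh that are exact for $f_1$ and $-f_1$. Suppose that efficient points $x_k$ tend to $x$ along a subsequence and that $y\in M$ improves $x$. Then $f_1(y)=f_1(x)$ and $f_2(y)<f_2(x)$. Lemma 3.2 gives $y_k',y_k''\in M$ tending to $y$ with $f_1(y_k')\le f_1(x_k)\le f_1(y_k'')$. Some $y_k\in[y_k',y_k'']$ satisfies $f_1(y_k)=f_1(x_k)$. It improves $x_k$ for large $k$, again a contradiction. □

**Proposition 4.2.** *Let $F$ be affine. If $D$ is a half-line, or if $n=3$ and $D$ is polyhedral, then every linear system is discretizable.*

*Proof.* Adjoin the facet inequalities of $A$ to the system and include them in every grid. This changes no feasible set, and the Slater point can be moved into $\operatorname{int}A$. All inequalities defining $M(S)$ now have indices in $S$.

Let $D=\mathbb R_+d$ with $d\neq0$. At an efficient point of $M(S)$, the direction $-d$ is infeasible. So some active index $t\in S$ has $\langle a_t,d\rangle>0$, that is, $t\in T^+$. Lemma 3.3 now gives a faithful sequence.

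Next let $n=3$ and $D=\{d:\langle w_j,d\rangle\ge0,\ j\in J\}$ with $J$ finite. We may assume that $D\ne L$. Choose grids $S_k$ with vanishing mesh that are exact for every $w_j$ and satisfy Lemma 3.3 with $\varepsilon=1/k$. Suppose that, along a subsequence,
$$x_k\in\operatorname{Eff}(M(S_k)),\qquad x_k\to x\notin\operatorname{cl}\operatorname{Eff}(M).$$

*Reduction to three criteria.* An efficient solution of a finite linear multiobjective program minimizes a combination of the criteria with strictly positive weights [10]. Thus $x_k$ minimizes some $w^k\in D^\#$ on $M(S_k)$, and $w^k\neq0$ because $D\ne L$. By Carathéodory's theorem, $w^k$ is a strictly positive combination of linearly independent vectors among the $w_j$. After passing to a subsequence, these are fixed vectors $w_1,\dots,w_s$ with $s\le3$.

Put $f=(\langle w_j,\cdot\rangle)_{j\le s}$. Then $x_k$ is Pareto efficient for $f$ on $M(S_k)$. Since $w^k\in D^\#$, we have $f(d)\in\mathbb R^s_+\setminus\{0\}$ for every $d\in D\setminus L$. It follows that every strictly positive combination of $w_1,\dots,w_s$ lies in $D^\#$. It also follows that the point $x\in M$ is not Pareto efficient for $f$. Proposition 4.1(a) excludes $s\le2$, so $s=3$. After relabelling, there is $y\in M$ with $f(y)\le f(x)$ and $f_3(y)<f_3(x)$.

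*An active index in $T^+$.* For $i=1,2$, Lemma 3.2 gives $y_k^i\in M$ with $y_k^i\to y$ and $f_i(y_k^i)\le f_i(x_k)$. For large $k$, the segment
$$\Delta_k=f\big([y_k^1,y_k^2]\big)-f(x_k)$$
has negative third coordinate throughout. As $x_k$ is Pareto efficient, no point of $\Delta_k$ has its first two coordinates both nonpositive. The endpoints therefore have the sign patterns $(\le0,+,-)$ and $(+,\le0,-)$. By the intermediate value theorem, $\Delta_k$ contains points with the sign patterns
$$(0,+,-)\quad\text{and}\quad(+,0,-).\tag{3}$$

The direction that decreases $f_3$ and keeps $f_1,f_2$ fixed is infeasible at $x_k$. Hence some active index $t\in S_k$ has $a_t=\sum_{j\le3}\mu_jw_j$ with $\mu_3>0$. This constraint is valid on $M$, so $\langle\mu,\delta\rangle\ge0$ for all $\delta\in\Delta_k$. Now (3) forces $\mu_1,\mu_2>0$. Therefore $t\in T^+$ and $d(x_k,\operatorname{Eff}(M))<1/k$, contrary to the choice of $x$. □

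Thus a linear Pareto problem with at most two criteria, or at most three variables, is always discretizable. The next result shows that the first remaining case fails.

**Theorem 4.3.** *Consider the Pareto minimization of*
$$f(u,z,p,q)=(-u,\ z,\ p+q)$$
*on $A=[0,1]^4$, subject to the linear system*
$$p\ge P_t(u,z):=3t^2u-2t^3+\frac{t^3z}{10},\qquad q\ge Q_t(u,z):=2tu-t^2-\frac{t^3z}{10}\qquad(0\le t\le1),$$
*indexed by two disjoint copies of $[0,1]$. Then*
$$\operatorname{Eff}(M)=\{(u,0,u^3,u^2):0\le u\le1\},$$
*and $\operatorname{err}(S)\ge1/3$ for every grid $S$. If $S$ contains a constraint $q\ge Q_t$ with $t>0$, then $\operatorname{Eff}(M(S))$ contains a point with $z=1$.*

*Proof.* The point $(0,0,1,1)$ is a Slater point. The identities
$$u^3-P_t(u,0)=(u-t)^2(u+2t),\qquad u^2-Q_t(u,0)=(u-t)^2\tag{4}$$
show that $\gamma(u)=(u,0,u^3,u^2)$ is feasible. For any $x=(u,z,p,q)\in M$, the constraints with $t=u$ give
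$$p\ge u^3+\frac{u^3z}{10},\qquad q\ge u^2-\frac{u^3z}{10}.\tag{5}$$
Hence $f(\gamma(u))\le f(x)$, with equality only if $x=\gamma(u)$. The vectors $f(\gamma(u))$ are pairwise incomparable, so the efficient set is as stated.

Let $S_1,S_2\subset[0,1]$ be the finite sets of indices retained in the two families. Since $P_0=Q_0=0$ and $p,q\ge0$ on $A$, we may assume that both sets contain $0$.

Suppose first that $S_2$ has a least positive element $s$. Put $u^*=3s/5$. Let $\tau\in S_1$ maximize $P_t(u^*,1)$ over $S_1$, and let $\sigma\in S_2$ maximize $Q_t(u^*,1)$ over $S_2$. Both maxima are nonnegative, and they are at most $1$ by (4). Thus
$$x^*=\big(u^*,\,1,\,P_\tau(u^*,1),\,Q_\sigma(u^*,1)\big)\in M(S).$$
We have
$$Q_s(u^*,1)=\frac{s^2(2-s)}{10}>0,\qquad 0\le P_\tau(u^*,1)=\frac{\tau^2(18s-19\tau)}{10}.$$
The first relation gives $\sigma\neq0$, so $\sigma\ge s$. The second gives $\tau\le18s/19$. Hence $\tau<\sigma$. Adding the constraints $p\ge P_\tau$ and $q\ge Q_\sigma$, we obtain
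$$(3\tau^2+2\sigma)(-u)+\frac{\sigma^3-\tau^3}{10}\,z+(p+q)\ \ge\ -2\tau^3-\sigma^2\qquad\text{on }M(S),$$
with equality at $x^*$. All three criteria have strictly positive weights here. Therefore $x^*$ is efficient in $M(S)$, and $\operatorname{err}(S)\ge1$.

If $S_2=\{0\}$, then $(1,0,\max_{t\in S_1}P_t(1,0),0)$ minimizes $f$ lexicographically on $M(S)$ and is efficient. Its distance from $\gamma(u)$ is at least $\max\{1-u,u^2\}\ge1/3$. □

With convex constraints, three variables suffice.

**Proposition 4.4.** *Consider the Pareto minimization of $f(u,z,v)=(-u,z,v)$ on $[0,1]^3$, subject to the convex system*
$$v\ge g_t(u,z):=tu-\frac{t^2}{2}+\sqrt{(u-t)^2+(1+z)^2}-(1+z)\qquad(0\le t\le1).$$
*Then $M=\{(u,z,v)\in[0,1]^3: v\ge u^2/2\}$ and $\operatorname{Eff}(M)\subset\{z=0\}$. For every grid $S$, the set $\operatorname{Eff}(M(S))$ contains a point with $z=1$.*

*Proof.* Each $g_t$ is convex on $\mathbb R^2$. For $z\ge0$,
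$$g_t(u,z)\le tu-\frac{t^2}2+\frac{(u-t)^2}2=\frac{u^2}2,$$
with equality for $t=u$. This proves the assertions about $M$ and $\operatorname{Eff}(M)$, and shows that $(0,0,1)$ is a Slater point.

On $[0,1]^2$, the derivative $\partial_ug_t$ is a convex combination of $t$ and $u$, so it is nonnegative. Also, $g_t$ is strictly decreasing in $z$ when $u\ne t$.

Since $g_t(1,1)>0$ for all $t$, we can choose $u^*\in[0,1]\setminus S$ so close to $1$ that $v^*=\max_{t\in S}g_t(u^*,1)>0$. Let $\tau\in S$ attain this maximum. Then $x^*=(u^*,1,v^*)\in M(S)$. Any $(u,z,v)\in M(S)$ with $u\ge u^*$ and $z<1$ satisfies
$$v\ge g_\tau(u,z)\ge g_\tau(u^*,z)>v^*.$$
So the efficient point that (1) provides for $x^*$ has $z=1$. □

Set-valued objectives bring a further obstruction, since $D$ need not be polyhedral even when $C=\mathbb R^2_+$.

**Proposition 4.5.** *If $F$ is affine and $D$ is not polyhedral, then some linear system is not discretizable.*

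*Proof.* Put $D_1=D\cap L^\perp$. Then $D=D_1+L$, so $D_1$ is not polyhedral. Choose orthonormal coordinates $x=(x',x'')$ in which $\operatorname{span}D_1=\{x''=0\}$, and regard $D_1$ as a cone in the $x'$-space. By Remark 3.4, we may work on $B=[-1,1]^n$.

Let $T$ consist of the unit vectors of the $x'$-space that are nonnegative on $D_1$, and impose $\langle t,x'\rangle\ge0$ for $t\in T$. A small interior point of $D_1$ gives a Slater point. By the bipolar theorem, $M=\{x\in B: x'\in D_1\}$. If $x\in M$ and $x'\ne0$, then $(0,x'')$ improves $x$. Hence $\operatorname{Eff}(M)\subset\{x'=0\}$.

A grid $S$ defines a polyhedral cone containing $D_1$, and the containment must be strict. Consequently,
$$\min\{\langle t,x'\rangle: t\in T,\ x\in M(S)\}<0.$$
Let $(t,x)$ attain this minimum. By (1), there is $y\in\operatorname{Eff}(M(S))$ with $x-y\in D$. Since $(t,0)\in D^*$, the pair $(t,y)$ also attains the minimum. If $\|y'\|_\infty<1$, multiplying $y'$ by a factor slightly greater than $1$ would give a smaller value. Thus $\|y'\|_\infty=1$ and $\operatorname{err}(S)\ge1$. □

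We can now prove the classification.

**Theorem 4.6.** *Let $A\subset\mathbb R^n$ be a polytope with nonempty interior. Let $F$ be affine on $A$, and suppose that its cone $D$ is not a linear subspace.*

(a) *Every sequence of grids with vanishing mesh is faithful, for every convex system, if and only if $r=1$. The same holds for linear systems.*

(b) *Every convex system is discretizable if and only if $r\le2$.*

(c) *Every linear system is discretizable if and only if $r\le2$, or $D$ is a half-line, or $n=3$ and $D$ is polyhedral.*

*Proof.* If $r=1$, then $D=\{\varphi\ge0\}$ for one linear functional $\varphi$. By (2) and $M\subset M(S_k)$, a cluster point of discretized minimizers is feasible and has value at most $\min_M\varphi$. This proves sufficiency in (a). Sufficiency in (b) and (c) follows from Propositions 4.1 and 4.2.

For necessity, Proposition 4.5 allows us to assume that $D$ is polyhedral. We shall transfer three model problems to $D$.

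*The transfer.* Each model is a system on a box $B\subset\mathbb R^s$ with a linear vector objective $f$, one component of which is a coordinate $z$. It comes with a cone $D_0\subset\mathbb R^s$ such that:

(i) for each $x\in M$ with $z(x)>0$, there is $\tilde x\in M$ with $z(\tilde x)=0$ and $x-\tilde x\in D_0$;

(ii) for each grid under consideration, $M(S)$ has a point $x^*$ with $z(x^*)=1$ that is Pareto efficient for $f$.

In each model $0\le z\le1$ on $B$. Suppose that, in suitable linear coordinates on $\mathbb R^n=\mathbb R^s\times\mathbb R^{n-s}$,
$$D_0\times\{0\}\subset D\subset\{f\ge0\}\times\mathbb R^{n-s}.\tag{6}$$
Use the model system on $B\times[0,1]^{n-s}$, as Remark 3.4 permits. The functional $z$ lies in $D^*$ and hence vanishes on $L$. By (i), every point of $M$ that is efficient for $D$ has $z=0$. On the other hand, (1) gives an efficient point $y$ of $M(S)$ with $(x^*,0)-y\in D$. By (6) and (ii), $y$ has the same $f$-value as $x^*$, so $z(y)=1$. The errors of the grids under consideration are thus bounded away from zero.

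*The coordinates.* The polyhedral cone $D$ has faces of every dimension from $\dim L$ to $\dim D$. Given a face $E\ne L$, put $V=\operatorname{span}E$ and choose $d$ in the relative interior of $E$. Since $d\notin L$, some functional $z\in D^*$ has $z(d)=1$. Moreover, $V$ is the common kernel of those defining functionals of $D$ that vanish on $E$. Hence $D^*$ contains $n-\dim E$ linearly independent functionals $\ell_1,\ell_2,\dots$ vanishing on $V$.

*Necessity in (a).* Let $r\ge2$, and take $\dim E=n-r+1$. Use the coordinates $v=\ell_1$ and $z$, completed by functionals vanishing at $d$. Then $d=e_z$, the unit vector of the $z$-axis.

The model has $f=(v,z)$, $B=[-1,1]\times[0,1]$, $D_0=\mathbb R_+e_z$, and the constraints $v+tz\ge0$ for $0\le t\le1$. Here $M=B\cap\{v\ge0\}$, so (i) and (6) hold. If the least element $\tau$ of a grid is positive, then $(-\tau,1)$ minimizes $v+\tau z$ on $M(S)$, which gives (ii). So no sequence of grids omitting $0$ is faithful.

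*Necessity in (b).* Let $r\ge3$, and take $\dim E=n-r+1\le n-2$. Use the coordinates $u=-\ell_1$, $z$ and $v=\ell_2$, completed by functionals vanishing at $d$. The model of Proposition 4.4, with $D_0=\mathbb R_+e_z$, satisfies (i) and (6), and it satisfies (ii) for every grid.

*Necessity in (c).* Let $r\ge3$ and $n\ge4$, and suppose that $D$ is not a half-line. Then $\dim D\ge2$, and we can take
$$\dim E=\max\{2,\ n-r+1\}\le n-2.$$
Choose a nonzero $d'\in V\cap\ker z$ so small that $d+d'\in E$. Choose a functional $p$ with $p(d)=0$ and $p(d')=1$, and put $u=-\ell_1$ and $q=\ell_2-p$. As the remaining $n-4$ coordinates, take functionals that complete $\ell_1,\ell_2$ to a basis of the annihilator of $\{d,d'\}$. In these coordinates $d=e_z$ and $d'=e_p-e_q$. Therefore (6) holds for the model of Theorem 4.3 with
$$D_0=\operatorname{cone}\{e_z,\ e_z+e_p-e_q\}.$$
That theorem gives (ii) for all sufficiently fine grids.

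To check (i), let $x=(u,z,p,q)\in M$ and put $\delta=\max\{0,u^2-q\}$. By (5), we have $\delta\le u^3z/10\le z$ and $p-\delta\ge u^3$. Also, $q+\delta=\max\{q,u^2\}\in[u^2,1]$. By (4), the point $\tilde x=(u,0,p-\delta,q+\delta)$ lies in $M$, and
$$x-\tilde x=(z-\delta)e_z+\delta(e_z+e_p-e_q)\in D_0.\qquad\square$$

**Remark 4.7.** We compare Theorem 4.6 with [1, Theorem 4.2]. Applied to the constant sequence $F_k=F$, the converse property of [1, Definition 2.2] requires the following: if $y\ne x$, $F(y)\preceq F(x)$ and $(x_k,y_k)\to(x,y)$, then $F(y_k)\preceq F(x_k)$ for some $k$.

For affine $F$, this fails whenever $D$ has a nonzero boundary point $d$. To see this, take $x_k=x\in\operatorname{int}A$ and $y_k=x-\varepsilon d_k$, where $d_k\notin D$, $d_k\to d$ and $\varepsilon>0$ is small. For $n\ge2$ the set $\mathbb R^n\setminus\{0\}$ is connected, so the converse property forces $D=\{0\}$ or $D=\mathbb R^n$. Hence, for $n\ge2$, none of the positive cases of Theorem 4.6 is covered by [1, Theorem 4.2].

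The framework of [1] also permits changes of the objective. For a disc-valued map of the kind used in its examples, we determine how large a change is needed to remove the spurious solutions.

**Theorem 4.8.** *Let $A=[-1,1]^3$ and $C=\mathbb R^2_+$. Let $F(x)$ be the closed disc with centre $(x_1,x_2)$ and radius $2+x_3$ in the case of $\preceq^u$, or radius $2-x_3$ in the case of $\preceq^l$. Consider the linear system*
$$\varphi_t(x):=x_1\cos t+x_2\sin t+x_3\ge0\qquad(0\le t\le\pi/2).$$
*Then $\operatorname{Eff}(M,F)=\{0\}$, and the following statements hold.*

(a) *Let $S$ be any grid with $N$ points. Let $G$ be any continuous map with nonempty compact values and $\sup_{x\in A}H(G(x),F(x))\le\delta$. Then some $y\in\operatorname{Eff}(M(S),G)$ satisfies*
$$|y|\ge1-8\delta N^2.$$

(b) *For every odd $N\ge3$, there are a grid $S$ with $N$ points and an affine map $G$ such that $\operatorname{Eff}(M(S),G)=\{0\}$ and $\sup_{x\in A}H(G(x),F(x))\le c_0N^{-2}$. Here $c_0$ is an absolute constant.*

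*Proof.* For $c=(\cos t,\sin t)$, the scalarization in the proof of Lemma 2.4 equals $\varphi_t+2$ or $\varphi_t-2$. Thus $D=\{x:\varphi_t(x)\ge0\ \forall t\}$ and $M=A\cap D$. The functionals $\varphi_0,\varphi_{\pi/4},\varphi_{\pi/2}$ are linearly independent, so $D$ is pointed and $\operatorname{Eff}(M,F)=\{0\}$. The point $(0,0,1)$ is a Slater point.

(a) Put $\theta=\pi/(4N)$. Some $t_0\in[0,\pi/2]$ has distance at least $\theta$ from $S$. The point $(-\cos t_0,-\sin t_0,\cos\theta)$ then belongs to $M(S)$, and therefore
$$\kappa:=-\min_{t\in[0,\pi/2],\ x\in M(S)}\varphi_t(x)\ \ge\ 1-\cos\theta\ \ge\ \frac{2\sin^2(\pi/8)}{N^2}\ \ge\ \frac1{4N^2}.$$
Let $(t^*,x^*)$ attain the minimum. Since $M(S)$ is the intersection of a cone with $A$, we have $\varphi_{t^*}(x)\ge-\kappa\|x\|_\infty$ on $M(S)$.

By (1), some $y\in\operatorname{Eff}(M(S),G)$ satisfies $G(y)\preceq G(x^*)$. On compact sets, the scalarization belonging to $t^*$ is monotone for $\preceq$ and $1$-Lipschitz for $H$. Hence
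$$-\kappa\|y\|_\infty\le\varphi_{t^*}(y)\le\varphi_{t^*}(x^*)+2\delta=-\kappa+2\delta.$$
It follows that $|y|\ge1-2\delta/\kappa\ge1-8\delta N^2$.

(b) We enlarge the cone, following the idea of Henig [9]. Take the equidistant grid containing both endpoints, which also contains $\pi/4$. Put $\ell=\varphi_0+\varphi_{\pi/4}+\varphi_{\pi/2}$. The three summands are linearly independent and nonnegative on $M(S)$, so $\ell(x)\ge c_1|x|$ there, with an absolute constant $c_1>0$. Linear interpolation in $t$ gives
$$\varphi_t(x)\ge-\frac18\Big(\frac{\pi}{2(N-1)}\Big)^2|x|\ge-N^{-2}|x|\qquad(x\in M(S)).$$
Define $G(x)=F(x)+2c_1^{-1}N^{-2}\ell(x)\,(1,1)$. For $x\in M(S)$, the scalarization of $G(x)$ at $t$ exceeds that of $G(0)$ by
$$\varphi_t(x)+2c_1^{-1}N^{-2}\ell(x)(\cos t+\sin t)\ge N^{-2}|x|.$$
So $0$ improves every other point of $M(S)$. □

We end with lower convergence, which was studied in [1, 12] by means of domination properties in the sense of [8]. For discretization with a fixed affine objective and vanishing mesh, the conclusion of [1, Theorem 4.5] always holds. Indeed, for $x\in\operatorname{Eff}(M)$, property (1) gives $y_k\in\operatorname{Eff}(M(S_k))$ with $x-y_k\in D$. By (2), every cluster point of $\{y_k\}$ is feasible, and hence it is equivalent to $x$. The next example shows that choosing the grids cannot in general turn this equivalence into equality.

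**Example 4.9.** Minimize $(-u,v)$ over $(u,v,z)\in[0,1]^3$ subject to
$$v\ge2tu-t^2(2-z)\qquad(0\le t\le1).$$
The point $(0,1,0)$ is a Slater point, and the constraints are equivalent to $v\ge u^2/(2-z)$. Hence $(0,0,1)$ is efficient.

Let $S$ be any grid, and let $(u,v,z)\in M(S)$ satisfy $u<1$ and $z>0$. Replacing $z$ by $0$ makes all constraints with $t>0$ strict. As $S$ is finite, $u$ can then be increased. So every efficient point of $M(S)$ has $u=1$ or $z=0$, and lies at distance at least $1$ from $(0,0,1)$.

## 5. Conclusions

Freedom to choose the discretization does not replace the converse property, even for linear data with a Slater point. For affine set-valued objectives on a full-dimensional polytope, Theorem 4.6 identifies all cases in which it does so for every convex system, or for every linear system, in the sense of convergence to the closure of the efficient set. Among linear Pareto problems, the counterexample of Theorem 4.3 is minimal both in the number of variables and in the number of criteria. With set values, three variables and two criteria already suffice. In that example, a perturbation of the objective of order $N^{-2}$ is necessary on every $N$-point grid to remove the spurious solutions, and it is sufficient on suitable grids.
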